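# SOLUTION-PRESERVING MANGASARIAN–FROMOVITZ EMBEDDINGS FOR LINEAR COMPLEMENTARITY PROBLEMS WITH BOUNDED SOLUTION SET: CHARACTERIZATION AND UNDECIDABILITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider linear complementarity problems (LCP) with a non-empty bounded solution set. A one-parametric embedding P(t), t∈[0,1], is called admissible if its feasible sets are uniformly bounded, P(0) has a single stationary point, the Mangasarian–Fromovitz Constraint Qualification holds at all feasible points for t<1, and the solution set is preserved. Preservation means that P(1) yields only solutions, and that all solutions lift continuously to the feasible sets, up to an error that vanishes as t→1. We prove that an admissible embedding exists if and only if the solution set is contractible. In that case the modified penalty embedding of Allende, Guddat and Nowack is admissible for a suitable larger LCP, whose solutions correspond one-to-one to the given ones. The existence of an admissible embedding is algorithmically undecidable, even for symmetric matrices with entries 0, 1, 2. No computable function bounds the order of the larger LCP. Our constructions use the solution set and are not solution methods.

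**Key words:** linear complementarity problem, penalty embedding, Mangasarian–Fromovitz Constraint Qualification, pathfollowing, contractibility, undecidability.

**RESUMEN**

Estudiamos problemas de complementariedad lineal con conjunto de soluciones no vacío y acotado. Una inmersión es admisible si sus conjuntos factibles están uniformemente acotados, tiene un único punto estacionario inicial, cumple la condición de Mangasarian–Fromovitz para t<1 y conserva las soluciones de forma continua. Probamos que existe una inmersión admisible si y sólo si el conjunto de soluciones es contráctil. En tal caso basta aplicar la inmersión de penalidad modificada a un problema equivalente de mayor orden. La existencia es indecidible, y dicho orden no admite cota computable.

**Palabras clave:** complementariedad lineal, inmersión de penalidad, contractibilidad, indecidibilidad.

## 1. INTRODUCTION

For a real $n\times n$ matrix $B$ and $q\in\mathbb R^n$ put

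$$g(x):=(Bx+q,\;x),\qquad h(x):=x^T(Bx+q),\qquad M^L:=\{x\in\mathbb R^n\mid g(x)\ge0,\ h(x)=0\}.$$

The linear complementarity problem of order $n$ (cf. Cottle et al. (1992)) is

$$\text{(LCP)}\qquad\text{determine a point of }M^L. \tag{1.1}$$

We call $\{g\ge0\}$ its feasible polyhedron and $h$ its gap. Our standing assumption is

**(A1)** $M^L$ is non-empty and bounded.

Allende, Guddat and Nowack (2002) treat (LCP) by following the stationary points of a modified penalty embedding. With their shift vectors set to zero and the Euclidean norm in the objective, it reads

$$P^L(t):\qquad\min\{\|x-x_0\|^2+\|s-s_0\|^2+v^2\mid(x,s,v)\in M^L(t)\},\quad t\in[0,1], \tag{1.2}$$

$$M^L(t):=\left\{(x,s,v)\in\mathbb R^n\times\mathbb R^{2n}\times\mathbb R\ \middle|\ \begin{array}{l}t\,g(x)+(1-t)s\ge0\\ t\,h(x)+(1-t)v=0\\ \|x-x_0\|^2+\|s\|^2+v^2\le p\end{array}\right\}, \tag{1.3}$$

where $s_0>0$ and $p$ is large.

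Their convergence argument rests on the Mangasarian–Fromovitz Constraint Qualification (MFCQ) at all feasible points for $t<1$. They obtain it from an enlarged MFCQ, whose failure they regard as exceptional, and they stress that $B$ is unrestricted. This raises a basic question. For which problems can this convergence theory be made to work, by their embedding or by any other?

We answer it for embeddings that lose no solution. These are the *admissible* embeddings of Definition 2.1, which may have any number of variables and constraints. Under (A1) we prove the following.

1. An admissible embedding exists if and only if $M^L$ is contractible. For $n\ge6$ no additional variables are needed.
2. The embedding (1.2) is complete up to reformulation. If any admissible embedding exists, then (1.2) is admissible for some LCP whose solution set is mapped affinely and bijectively onto $M^L$.
3. No algorithm decides whether an admissible embedding exists. Neither the order of the reformulated LCP nor the size of an admissible polynomial embedding (as defined in Section 5) has a computable bound in terms of $n$.

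Admissibility concerns all feasible points. An individual path may reach $t=1$ without it, and we make no claim about such paths.

Several ingredients come from earlier work. The necessity of contractibility builds on the topological stability of MFCQ sets (Guddat et al. (1986)). A related obstruction, for convex reformulations in control, appears in the preprint [20]. Connectedness of $M^L$ was studied by Jones and Gowda (1998). Lemma 4.2 adapts ideas from the theory of cellular sets (McMillan (1964)), which Garay (1991) used to describe global attractors. The combination of Novikov's and Tarski's theorems in Section 5 follows Nabutovsky (1989), who obtained non-recursive degree bounds for isotopies of algebraic spheres. The main new step is the passage from a topological property of $M^L$ back to an LCP, with exactly corresponding solutions, on which the fixed embedding (1.2) satisfies the MFCQ.

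Section 2 collects the background. Section 3 derives the obstruction and the properties of (1.2). The characterization is proved in Section 4 and the undecidability in Section 5. Section 6 contains examples.

## 2. THEORETICAL BACKGROUND

We write $e$ for a vector of ones, and $a^\pm:=\max(\pm a,0)$ componentwise. By (A1), $M^L$ is a compact polyhedron, i.e. a finite union of polytopes. Hence it is locally contractible, and there is a retraction $r:U\to M^L$ of an open neighbourhood $U$.

A general embedding has the form

$$P(t):\ \min\{f(y,t)\mid y\in M(t)\},\qquad M(t)=\{y\in\mathbb R^d\mid h_i(y,t)=0,\ i\in I,\ \ g_j(y,t)\ge0,\ j\in J\},$$

with finite $I,J$ and $C^3$ data. It comes with a continuous map $\pi:\mathbb R^d\to\mathbb R^n$ that reads off $x$. Stationary points are Karush–Kuhn–Tucker points.

The MFCQ holds at $y\in M(t)$ if the $D_yh_i$ are linearly independent and some $\xi$ satisfies $D_yh_i\,\xi=0$ for $i\in I$ and $D_yg_j\,\xi>0$ for the active $j$. Equivalently, no non-trivial combination of these gradients with non-negative coefficients for the $g_j$ vanishes.

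**Definition 2.1.** The embedding is *admissible* for (LCP) if:

- **(E1)** the union of the sets $M(t)$, $t\in[0,1]$, is bounded;
- **(E2)** $P(0)$ has exactly one stationary point;
- **(E3)** the MFCQ holds at every $y\in M(t)$ for every $t\in[0,1)$;
- **(E4)** $\pi(M(1))\subseteq M^L$;
- **(E5)** there are continuous maps $\iota_t:M^L\to M(t)$, $t\in[0,1)$, such that $\max_{x\in M^L}\|\pi(\iota_t(x))-x\|\to0$ as $t\to1$.

Condition (E5) holds whenever $M(t)$ relaxes the original constraints, as in (1.3) for large $p$. Without it one could simply shrink a ball to one known solution. Regularity in the sense of Jongen–Jonker–Twilt is left out because it can be reached by perturbation (see Remark 4.6).

We use the following published results.

**(T1)** A compact contractible $C^\infty$ manifold of dimension $n\ge6$ with simply connected boundary is diffeomorphic to a closed ball (Smale; see Milnor (1965), §9). If it is a submanifold of $\mathbb R^n$, then some diffeomorphism of $\mathbb R^n$, equal to the identity outside a compact set, maps it onto the unit ball (Palais (1960)).

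**(T2)** A semialgebraic $C^1$ function $\psi$ has finitely many critical values (cf. Bochnak et al. (1998)). Near each of its zeros, $\|\nabla\psi\|\ge c|\psi|^\vartheta$ for some $c>0$ and $\vartheta<1$ (Kurdyka (1998)).

**(T3)** Let the graph of a multifunction $\Gamma$ be a finite union of convex polyhedra. Then there is $C$ such that $\operatorname{dist}(y,\Gamma(0))\le C\|b\|$ for all small $b$ and all $y\in\Gamma(b)$ (Robinson (1981)).

**(T4)** No algorithm decides whether a finite simplicial complex is contractible (Novikov; see Volodin et al. (1974) and the appendix of Tancer (2016)).

**(T5)** The first-order theory of the real field is decidable (Tarski (1951)).

We also need a standard deformation argument.

**Lemma 2.2.** Let $Y\ne\emptyset$ be defined by finitely many $C^3$ constraints and satisfy the MFCQ everywhere. (Every convex polyhedron has such a description.) Let $f\in C^1$ have compact lower level sets on $Y$, and let all its stationary points on $Y$ belong to the set $Z$ of global minimizers.

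Then every compact $K\subseteq Y$ can be deformed within $Y$ into any given neighbourhood of $Z$, with the points of $Z$ fixed. If $Y$ is convex and $Z$ is a polyhedron, then $Z$ is contractible.

**Proof:** Assume $\min_Yf=0$. Choose $\varepsilon>0$ so that $Y\cap\{f\le2\varepsilon\}$ lies in the given neighbourhood. At each point of the compact set $Y\cap\{\varepsilon\le f\le\max_Kf\}$, the MFCQ and Farkas' lemma give a vector $\xi$ with

$$Dh_i\,\xi=0,\qquad Dg_j\,\xi>0\ \ (j\text{ active}),\qquad Df\,\xi<0 .$$

Projection onto the common kernel of the $Dh_i$ extends $\xi$ to a local $C^1$ field with the same properties. Patch these fields by a partition of unity. Multiply the result by a smooth function of $f$ that vanishes for $f\le\varepsilon$ and is positive otherwise. Forward trajectories from $K$ stay in $Y$, and $f$ decreases at a uniform rate while $f\ge2\varepsilon$. This gives the deformation.

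For the last claim take $K=\operatorname{conv}Z$. The end of the deformation, followed by a neighbourhood retraction, retracts the convex set $K$ onto $Z$. □

## 3. PROPERTIES OF ADMISSIBLE EMBEDDINGS

**Theorem 3.1.** Let (A1) hold. If (LCP) has an admissible embedding, then $M^L$ is contractible.

**Proof:** By (E1), (E4) and (E5) we can fix $t_1<1$ such that $U$ contains $\pi(M(t_1))$ and all segments $[x,\pi(\iota_{t_1}(x))]$. Then $r\circ\pi\circ\iota_{t_1}$ is homotopic to the identity of $M^L$.

Consider the compact set $\{(y,t)\mid y\in M(t),\ 0\le t\le t_1\}$. At each of its points there are vectors $(\xi_+,1)$ and $(\xi_-,-1)$ along which the $h_i$ have derivative zero and the active $g_j$ have positive derivative. To find them, solve the linear equations and add a large multiple of an MFCQ vector. Patch these vectors as in Lemma 2.2. The two forward flows give maps

$$\alpha_t:M(t_1)\to M(t),\qquad \gamma_t:M(t)\to M(t_1)\qquad(0\le t\le t_1),$$

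jointly continuous in $t$ and the point. Both are the identity for $t=t_1$. Hence $\gamma_0\circ\alpha_0$ is homotopic to the identity of $M(t_1)$.

By (E2) and (E3), the stationary point $y_0$ of $P(0)$ is its only global minimizer. By Lemma 2.2, the identity of $M(0)$ is homotopic to a map $\chi$ whose image is as close to $y_0$ as we wish. Thus the identity of $M^L$ is homotopic to

$$r\circ\pi\circ\gamma_0\circ\chi\circ\alpha_0\circ\iota_{t_1}.$$

For suitable $\chi$ this map takes its values in a contractible neighbourhood, in $M^L$, of a single point. So it is null-homotopic. □

For (1.2), the MFCQ is governed by the penalty function

$$\psi(x):=\tfrac12\big(\|g(x)^-\|^2+h(x)^2\big).$$

**Theorem 3.2.** Let (A1) hold and let $\pi(x,s,v)=x$.

(i) For large $p$, $P^L(t)$ satisfies (E1), (E2), (E4), (E5), and the MFCQ holds on $M^L(0)$.

(ii) Let $0<t<1$ and $\tau=t/(1-t)$. The MFCQ fails at some point of $M^L(t)$ if and only if some $x$ satisfies

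$$\tau^2\nabla\psi(x)=x_0-x,\qquad\|x-x_0\|^2+2\tau^2\psi(x)=p. \tag{3.1}$$

(iii) Suppose that $\nabla\psi\ne0$ outside $M^L$, and that $\nabla\psi(x)^T(x-x_0)>0$ for all large $\|x\|$. Then $P^L(t)$ is admissible for all large $p$.

**Proof:** (i) Conditions (E1) and (E4) are immediate. For (E5) take $\iota_t(x)=(x,0,0)$. The problem $P^L(0)$ is strictly convex, and $(x_0,s_0,0)$ is a Slater point.

(ii) Let $\mu\ge0$, $\lambda$ and $\kappa\ge0$ be the coefficients of a vanishing combination of the active gradients, in the order of (1.3). Then

$$t\,Dg^T\mu+t\lambda\nabla h=2\kappa(x-x_0),\qquad(1-t)\mu=2\kappa s,\qquad(1-t)\lambda=2\kappa v .$$

If $\kappa=0$, all coefficients vanish. Otherwise the ball constraint is active and we may take $\kappa=1/2$. Complementarity then gives $s=\tau g(x)^-$, and the equation in (1.3) gives $v=-\tau h(x)$. Since $\nabla\psi=h\nabla h-Dg^Tg^-$, we obtain (3.1). Conversely, these formulas turn a solution of (3.1) into a feasible point with such coefficients.

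(iii) Let the second hypothesis hold for $\|x-x_0\|\ge\rho$. Then every solution of (3.1) has $\|x-x_0\|<\rho$. On this ball, (T2) and compactness give $\|\nabla\psi\|\ge c\psi$ with $c>0$. Hence (3.1) implies $p\le\rho^2+2\rho/c$. □

## 4. THE CHARACTERIZATION THEOREM

**Theorem 4.1.** Under (A1) the following are equivalent.

(a) (LCP) has an admissible embedding.

(b) $M^L$ is contractible.

(c) There are an LCP with data $(B',q')$, an affine map taking its solution set bijectively onto $M^L$, and a centre $x_0'$ with the following property. For all large $p$, the embedding (1.2) for $(B',q')$ satisfies the MFCQ at all feasible points for all $t\in[0,1)$.

For $n\ge6$ they are also equivalent to:

(d) (LCP) has an admissible embedding in the variable $x$ alone, with $\pi=\mathrm{id}$, two inequality constraints and $M(1)=M^L$.

We prove (b)⇒(c) by four lemmas. They construct, in turn, a merit function, a quadratic program, an LCP and a penalty function, each without stationary points other than its zeros.

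**Lemma 4.2.** Let $n\ge6$, let (A1) hold, and let $M^L$ be contractible. Let $\varphi\ge0$ be a semialgebraic $C^1$ function on $\mathbb R^n$ with zero set $M^L$.

Then there are $\rho>\max_{M^L}\|x\|$ and a $C^\infty$ function $R\ge0$, vanishing near $M^L$, such that $F=\varphi+R$ satisfies, on the cube $W=[-\rho,\rho]^n$,

$$\nabla F(x)\ne0\ \text{ if }x\notin M^L,\qquad\nabla F(x)^Tx>0\ \text{ if }\|x\|\ge\rho. \tag{4.1}$$

**Proof:** *Step 1: small lower level sets are contractible.* Take a bounded open neighbourhood $\Omega$ of $M^L$. By (T2) there is $c>0$ below $\min_{\partial\Omega}\varphi$ and below all positive critical values of $\varphi$. The sets

$$N_a:=\{x\in\Omega\mid\varphi(x)\le a\},\qquad 0<a\le c,$$

are compact neighbourhoods that shrink to $M^L$ as $a\to0$.

The flow of a smooth field along which $\varphi$ has positive derivative identifies $N_c\setminus M^L$ with $\partial N_c\times(0,c]$, with $\varphi$ as second coordinate. Therefore the inclusions

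$$N_a\subseteq N_c,\qquad N_a\setminus M^L\subseteq N_c\setminus M^L \tag{4.2}$$

are homotopy equivalences. For small $a$, the segments $[x,r(x)]$ with $x\in N_a$ lie in $N_c$. So the first inclusion is homotopic to a map into $M^L$, and hence is null-homotopic. Thus $N_c$ is contractible.

*Step 2: their boundaries are simply connected.* We first use complementarity to find a piecewise linear homeomorphism $T$ of $\mathbb R^n$ with

$$T(M^L)=X\times\{0\},\qquad X\subset\mathbb R^{n-1}.$$

If $B$ is diagonal, then the bounded set $M^L$ is finite. Being contractible, it is a point, and a translation suffices. Otherwise, for some $i$, the functions $x_i$ and $w_i=(Bx+q)_i$ belong to an affine coordinate system. Replace them by $x_i-w_i$ and $\min(x_i,w_i)$. This change of coordinates is a homeomorphism, and the last function vanishes on $M^L$.

The contractible polyhedron $X$ has arbitrarily small contractible open neighbourhoods $V$ in $\mathbb R^{n-1}$, namely open regular neighbourhoods. Alexander duality gives $H_1(V,V\setminus X)\cong H^{n-2}(X)=0$, so $V\setminus X$ is connected.

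For $\delta>0$ put $O=V\times(-\delta,\delta)$ and $O'=(V\setminus X)\times(-\delta,\delta)$. Then $O\setminus T(M^L)$ is the union of the open sets

$$O'\cup\big(V\times(0,\delta)\big)\qquad\text{and}\qquad O'\cup\big(V\times(-\delta,0)\big).$$

Each deformation retracts vertically onto a copy of $V$, and their intersection $O'$ is connected. By van Kampen's theorem, $O\setminus T(M^L)$ is simply connected.

Choose $O$, and then $a$, so that $N_a\subseteq T^{-1}(O)\subseteq N_c$. The second equivalence in (4.2) now factors through a simply connected space. Hence $\partial N_c$ is simply connected. Steps 1 and 2 apply equally to $N_{c/2}$.

*Step 3: smoothing.* Approximate $\varphi$ in $C^1$ by a $C^\infty$ function $\tilde\varphi$. We can arrange that $|\tilde\varphi-\varphi|<c/8$ on $N_c$, and that $\nabla\varphi^T\nabla\tilde\varphi>0$ on the shell $N_c\cap\{c/4\le\varphi\le3c/4\}$. Then

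$$N:=\{x\in N_c\mid\tilde\varphi(x)\le c/2\}$$

is a compact smooth manifold with $M^L$ in its interior. Each gradient line of $\tilde\varphi$ in the shell crosses the shell and meets each of $\partial N$ and $\partial N_{c/2}$ exactly once. So $N$ is homeomorphic to $N_{c/2}$.

By (T1), a diffeomorphism $\Theta$ of $\mathbb R^n$ maps $N$ onto the unit ball. For some $\rho\ge2$, it is the identity outside a compact subset of $\{\|x\|<\rho\}$.

*Step 4: the function $R$.* Put $\theta=\|\Theta\|^2$. Let $\omega$ be a $C^\infty$ function with $\omega=0$ on $(-\infty,1]$ and $\omega'>0$ on $(1,\infty)$. Put $R=\Lambda\,\omega\circ\theta$ with $\Lambda>0$.

On $N\setminus M^L$ we have $\nabla F=\nabla\varphi\ne0$. On $\partial N$, the vector $\nabla\theta$ is a positive multiple of $\nabla\tilde\varphi$. So $\nabla\varphi^T\nabla\theta>0$ on a collar $\{1\le\theta\le1+\eta\}$ with $0<\eta<1$. There $\nabla\varphi^T\nabla F>0$ for every $\Lambda$.

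On the compact set $W\cap\{\theta\ge1+\eta\}$, the gradient of $\omega\circ\theta$ does not vanish. Where $\|x\|\ge\rho$, it is a positive multiple of $x$. Hence (4.1) holds for large $\Lambda$. □

Next we replace $R$ by penalties for finitely many redundant constraints $\|x-p_k\|_1\ge\delta$. Filling traps with small bumps is a familiar heuristic (Laio and Parrinello (2002)). Here the bumps must have an exact description by complementarity.

**Lemma 4.3.** Let $n\ge6$, let (A1) hold, and let $M^L$ be contractible. Then there are a polytope $\Pi$ with non-empty interior and a function

$$Q(y)=\sum_k a_k(y)\,b_k(y),$$

with non-constant affine functions $a_k,b_k$ that are non-negative on $\Pi$, such that:

(i) $Q$ vanishes at all its stationary points on $\Pi$;

(ii) a coordinate projection maps $\{y\in\Pi\mid Q(y)=0\}$ bijectively onto $M^L$.

**Proof:** Define

$$\varphi(x)=\min\{\|x-u\|^2+\|Bx+q-w\|^2+u^Tw\mid u,w\ge0\}, \tag{4.3}$$

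$$\beta(x)=\min\{\|x-u+w\|^2+u^Tw\mid u,w\ge0,\ e^T(u+w)\ge1\}. \tag{4.4}$$

Both objectives are strongly convex in $(u,w)$, and the constraints do not involve $x$. So the minimizers are unique and continuous in $x$. Moreover $\varphi$ and $\beta$ are $C^1$, and their gradients are the $x$-gradients of the objectives at the minimizers. Both functions are non-negative and semialgebraic. The zero set of $\varphi$ is $M^L$, and $\beta(x)=0$ exactly when $\|x\|_1\ge1$.

Apply Lemma 4.2 to $\varphi$, and put $\beta_\delta(x)=\beta(x/\delta)/(\delta^n\int\beta)$. As $\delta\to0$, the convolution $R*\beta_\delta$ tends to $R$ in $C^1(W)$. For fixed $\delta$, the Riemann sums of $\int R(z)\beta_\delta(x-z)\,dz$ converge in $C^1(W)$. Hence $\varphi+R$ can be approximated in $C^1(W)$ by finite sums

$$\tilde F(x)=\varphi(x)+\sum_kc_k\,\beta\big((x-p_k)/\delta\big),\qquad c_k>0,\quad R(p_k)>0 .$$

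Fix a compact neighbourhood $N'\subset\operatorname{int}W$ of $M^L$ that is disjoint from the support of $R$. For small $\delta$ we have $\tilde F=\varphi=\varphi+R$ near $N'$. On the compact set $W\setminus\operatorname{int}N'$, the conditions (4.1) survive small $C^1$ perturbations. So we may assume that $\tilde F$ satisfies (4.1).

The zero set of $\tilde F$ is $M^L$. It has no other stationary points on $W$, because on $\partial W$ the vector $-x$ is a feasible descent direction.

Now write out each term of $\tilde F$ by (4.3) or (4.4), with its own pair $(u,w)$. Impose an upper bound on these variables that exceeds $2$ and all components of the minimizers for $x\in W$. This gives a quadratic function $Q_0$ on a full-dimensional polytope, the product of $W$ with the polytopes of the pairs.

At a stationary point of $Q_0$, every pair is the minimizer, by convexity. Hence $x$ is stationary for $\tilde F$ on $W$, so $x\in M^L$ and $Q_0=0$. Above each $x\in M^L$ lies exactly one zero of $Q_0$. Thus $Q_0$ satisfies (i) and (ii).

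The function $Q_0$ is a positive combination of products $u_iw_i$ and squares $\ell^2$ of affine functions. Replace each square by $z\cdot z$, with a new variable subject to $-z\le\ell\le z$ and $z\le1+\max|\ell|$. This defines $Q$ and $\Pi$.

At a stationary point of $Q$ we have $z=|\ell|$, since otherwise $z$ can be decreased. A feasible direction $\xi$ for the old problem then extends to a feasible direction for the new one. Its $z$-component is $\operatorname{sign}(\ell)\,D\ell\,\xi$ if $\ell\ne0$, and $|D\ell\,\xi|$ if $\ell=0$. The two directional derivatives agree. So the point lies above a stationary point of $Q_0$, and (i) and (ii) carry over. □

**Lemma 4.4.** For $\Pi$ and $Q$ as in Lemma 4.3 there is an LCP with the following properties:

(i) its feasible polyhedron is bounded, and some point satisfies all its inequalities strictly;

(ii) every stationary point of its gap on this polyhedron is a solution;

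(iii) an affine map takes its solution set bijectively onto $M^L$.

**Proof:** After a translation we have $y\ge2e$ on $\Pi$. Write $\Pi=\{y\mid G(y)\ge0\}$ with non-constant affine components $G_j$, and write $Q=a^Tb$.

The unknowns of the LCP are $y$, a vector $z$ with one entry for each product, and $\lambda=(\lambda_0,\lambda',\lambda'')$. Put

$$\zeta=z-a(y),\qquad\sigma=e^T\zeta+e^T\lambda .$$

Pair the unknowns with affine functions as follows.

| unknown | each $y_i$ | $z$ | $\lambda_0$ | $\lambda'$ | $\lambda''$ |
|---|---|---|---|---|---|
| complementary function | $\sigma$ | $b(y)$ | $1-\sigma$ | $G(y)$ | $\zeta$ |

In the coordinates $(y,\zeta,\lambda)$, the feasible polyhedron is

$$\Pi\times\{(\zeta,\lambda)\ge0\mid\sigma\le1\}.$$

All inequalities are strict at its interior points. This proves (i).

The gap is

$$Q(y)+\sigma\,e^Ty+\zeta^Tb(y)+\lambda_0(1-\sigma)+\lambda'^TG(y)+\lambda''^T\zeta .$$

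At a feasible point, its derivative in the direction $(0,\zeta,\lambda)$ equals

$$\sigma\,e^Ty+\zeta^Tb(y)+\lambda_0(1-2\sigma)+\lambda'^TG(y)+2\lambda''^T\zeta\ \ge\ 2\sigma-\lambda_0\ \ge\ \sigma .$$

The opposite direction is feasible. So a stationary point has $\sigma=0$, that is, $(\zeta,\lambda)=0$. Then $y$ is stationary for $Q$ on $\Pi$, and the gap vanishes. This proves (ii).

The solutions are exactly the points with $(\zeta,\lambda)=0$, $y\in\Pi$ and $Q(y)=0$. This proves (iii). □

**Lemma 4.5.** Let an LCP with data $(\hat B,\hat q)$ have properties (i) and (ii) of Lemma 4.4, and let $\bar y$ satisfy its inequalities strictly. Then, for small $\varepsilon>0$, the data $(\hat B,\varepsilon\hat q)$ with centre $\varepsilon\bar y$ satisfy the hypotheses of Theorem 3.2(iii).

**Proof:** Let $g$ and $h$ belong to $(\hat B,\hat q)$. At the point $\varepsilon y$, the penalty function of the scaled problem equals $\varepsilon^2\psi_\varepsilon(y)$, where

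$$\psi_\varepsilon=\tfrac12\big(\|g^-\|^2+\varepsilon^2h^2\big).$$

It suffices to verify the hypotheses for $\psi_\varepsilon$ with centre $\bar y$. Below, $c$, $C$ and $\rho$ denote positive constants independent of $\varepsilon$.

Put $\xi=y-\bar y$. Since $g$ is affine,

$$\nabla\psi_\varepsilon(y)^T\xi=\|g^-\|^2+g(\bar y)^Tg^-+\varepsilon^2h\,\nabla h^T\xi. \tag{4.5}$$

The feasible polyhedron is bounded, so $\|g^-\|\ge c\|\xi\|$ for $\|\xi\|\ge\rho$, where $\rho\ge1$. The function $\ell=2h-\nabla h^T\xi$ is affine. In the same region we therefore have

$$h\,\nabla h^T\xi=h(2h-\ell)\ge-\ell^2/8\ge-C\|\xi\|^2 .$$

Hence, for small $\varepsilon$, (4.5) is positive whenever $\|\xi\|\ge\rho$. This is the second hypothesis.

For the first, let $\nabla\psi_\varepsilon(y)=0$. Then $\|\xi\|<\rho$. From (4.5) and $g(\bar y)>0$ we get

$$\|g(y)^-\|\le C\varepsilon^2|h(y)|. \tag{4.6}$$

Every negative summand of $h$ has a negative factor. So $-h(y)\le C\|g(y)^-\|\le C\varepsilon^2|h(y)|$, which forces $h(y)\ge0$ for small $\varepsilon$. If $h(y)=0$, then $y$ is a solution by (4.6).

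Suppose that $h(y)>0$. Let $\Gamma(b)$ be the set of stationary points of $h$ on $\{g+b\ge0\}$. Its graph is a finite union of convex polyhedra. Put $b=g(y)^-$. The equation $\nabla\psi_\varepsilon(y)=0$ reads

$$\nabla h(y)=Dg^T\mu,\qquad\mu=b/(\varepsilon^2h(y))\ge0,$$

and $\mu$ is complementary to $g(y)+b=g(y)^+$. Thus $y\in\Gamma(b)$.

By (4.6), $b$ is small. By (T3), $y$ lies within distance $C\|b\|$ of $\Gamma(0)$, and $h$ vanishes on $\Gamma(0)$. Consequently

$$h(y)\le C\|b\|\le C\varepsilon^2h(y),$$

which is impossible for small $\varepsilon$. □

**Proof of Theorem 4.1:** (a)⇒(b) is Theorem 3.1, and (d)⇒(a) is trivial.

(b)⇒(c). If $n<6$, append unknowns $x_i$ with complementary functions $x_i+1$. They vanish at every solution. Now apply Lemmas 4.3, 4.4 and 4.5 and Theorem 3.2(iii). Scaling $\hat q$ only scales the solution set.

(c)⇒(a). The new solution set is a finite union of convex polyhedra. It is mapped affinely and injectively onto a bounded set, so it contains no ray and is compact. The inverse map is therefore continuous. Together with Theorem 3.2(i), this gives (E1)–(E5).

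(b)⇒(d). Apply Lemma 4.2 to the $C^3$ function

$$\varphi(x)=\sum_j\big(g_j(x)^-\big)^4+h(x)^2 .$$

Choose $C>\max_WF$ and consider

$$\min\{\|x\|^2\mid\|x\|^2\le\rho^2,\ F(x)\le(1-t)C\}.$$

Here $M(0)$ is a ball and $M(1)=M^L\subseteq M(t)$. The MFCQ for $t<1$ follows from (4.1). □

**Remark 4.6.** Statement (c) gives the MFCQ itself, not the enlarged MFCQ of Allende et al. (2002). This suffices for a path.

Fix $t_1<1$. Arbitrarily small linear-quadratic perturbations make the embedding regular in the sense of Jongen–Jonker–Twilt (Rückmann and Tammer (1992)). They preserve compactness, the MFCQ on $[0,t_1]$ and the unique non-degenerate start. By Theorem 2.4 of Allende et al. (2002), the perturbed problems have stationary paths from $t=0$ to $t=t_1$. A Hausdorff limit of these paths is connected and, by the MFCQ, consists of stationary points.

So, within $\{0\le t<1\}$, the component of the stationary set through the starting point comes arbitrarily close to $t=1$. It is bounded and semialgebraic. By curve selection (Bochnak et al. (1998)), it contains a path from the start that converges to a feasible point for $t=1$. That point yields a solution.

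If an admissible embedding is wanted for every right-hand side, a classical assumption on $B$ returns.

**Corollary 4.7.** Let $B$ be an $R_0$-matrix, i.e. $M^L=\{0\}$ for $q=0$. If all principal minors of $B$ are non-negative, then an admissible embedding exists for every $q$. Otherwise there is a non-empty open set of $q$ for which (A1) holds and no admissible embedding exists.

**Proof:** In the first case, the Fischer–Burmeister merit function is $C^1$ and all its stationary points are solutions (Facchinei and Soares (1997)). Its lower level sets are compact because $B$ is $R_0$. Apply Lemma 2.2 and Theorem 4.1.

For the second case we use the usual degree argument (Cottle et al. (1992), Chapter 6). Solutions correspond to the preimages of $-q$ under the proper map $z\mapsto Bz^+-z^-$. Its determinants on the orthants are the principal minors. For $q$ in an open dense set, the preimages lie in the interiors of non-singular orthants, and their number is locally constant.

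Suppose this number never exceeds one. A positive $q$ then shows that the degree is $1$. Hence every non-zero principal minor is positive, contrary to our assumption. So on an open set of $q$, the set $M^L$ is finite with at least two points, and Theorem 3.1 applies. □

## 5. UNDECIDABILITY THEOREMS

Let $K$ be a non-empty finite simplicial complex with non-empty faces $F_1,\dots,F_m$. Put $A_{ij}=1$ if neither of $F_i,F_j$ contains the other, and $A_{ij}=0$ otherwise. In the spirit of Motzkin and Straus (1965), define

$$B_K=\begin{pmatrix}A+ee^T&e\\e^T&0\end{pmatrix},\qquad q=-e. \tag{5.1}$$

The matrix $B_K$ is symmetric. One entry is $0$, and all others are $1$ or $2$.

**Lemma 5.1.** An affine map takes the solution set of (5.1) bijectively onto any given geometric realization of $K$. In particular, (A1) holds.

**Proof:** Call the unknowns $(x,\lambda)$. The last row requires $e^Tx\ge1$. The gap is

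$$x^TAx+(e^Tx-1+\lambda)\,e^Tx+\lambda(e^Tx-1),$$

and its three terms are non-negative at feasible points. Hence the solutions are the points $(x,0)$ with $x\ge0$, $e^Tx=1$ and $x^TAx=0$.

The last equation says that the support of $x$ is a chain of faces. Sending the $i$-th unit vector to the barycentre of $F_i$ identifies this set with the barycentric subdivision of $K$. □

**Theorem 5.2.** No algorithm decides whether a given problem (5.1) has an admissible embedding. The same holds for statement (c) of Theorem 4.1 and, among problems of order at least $6$, for statement (d).

**Proof:** By Theorem 4.1 and Lemma 5.1, each of these properties is equivalent to the contractibility of $K$. Apply (T4). Up to isomorphism, only finitely many complexes give an order below $6$. □

We say that an admissible embedding has *size at most* $S$ if:

- it has at most $S$ variables and at most $S$ constraints;
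- its data and $\pi$ are polynomials of degree at most $S$;
- the graph of $(x,t)\mapsto\iota_t(x)$ is a Boolean combination of sign conditions on at most $S$ polynomials of degree at most $S$.

Arbitrary real coefficients are allowed. By Theorem 4.1(c), an embedding of finite size exists whenever any admissible embedding does.

**Theorem 5.3.** Consider the problems (5.1).

(i) There is no computable function $S(n)$ such that every problem of order $n$ that has an admissible embedding has one of size at most $S(n)$.

(ii) Among these problems, the least possible order of $B'$ in Theorem 4.1(c) has no computable bound in terms of $n$.

(iii) There is no algorithm that halts on every problem (5.1) and returns a rational polynomial embedding, with a semialgebraic description of maps $\iota_t$ over $\mathbb Q$, that is admissible whenever some admissible embedding exists.

**Proof:** For given $K$ and $S$ there are finitely many formats of size at most $S$. For each format, (E1)–(E5) form a first-order formula in the coefficients. This includes the requirement that the given graph defines continuous maps. By (T5) we can therefore decide whether an admissible embedding of size at most $S$ exists. A computable bound would contradict Theorem 5.2. This proves (i).

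For a fixed order of $B'$, statement (c) is also a first-order sentence, which proves (ii).

In (iii) we could test the output by (T5), and would again contradict Theorem 5.2. □

The construction also determines which sets can be the solution sets of quadratic programs without non-global stationary points.

**Corollary 5.4.** For a non-empty compact polyhedron $X$ the following are equivalent:

(i) $X$ is contractible;

(ii) $X$ is the bijective affine image of the set of minimizers of a quadratic function on a polytope, all of whose stationary points are global minimizers.

For rational polyhedra, (ii) is undecidable.

**Proof:** Lemma 2.2 gives (ii)⇒(i). For the converse, triangulate $X$ and use Lemmas 5.1 and 4.3, raising the order to $6$ if necessary. The last claim follows from (T4). □

**Remark 5.5.** The single zero entry in (5.1) matters. Let $B$ be symmetric with all entries positive. Then $M^L$ is the stationary set of $\frac12x^TBx+q^Tx$ on the non-negative orthant. This function is coercive there and constant on each convex piece of $M^L$. If $M^L$ is connected, it therefore consists of global minimizers, and it is contractible by Lemma 2.2. So for such $B$ an admissible embedding exists exactly when $M^L$ is connected, and this is decidable for rational data.

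## 6. ILLUSTRATIVE EXAMPLES

**Example 6.1.** Allende et al. (2002) solve the problem

$$B=\begin{pmatrix}-4&1&1\\2&4&1\\0&1&4\end{pmatrix},\qquad q=\begin{pmatrix}1\\-6\\-4\end{pmatrix}.$$

Checking the eight supports gives exactly two solutions:

$$\left(0,\tfrac43,\tfrac23\right)\qquad\text{and}\qquad\left(\tfrac{15}{22},\tfrac{32}{33},\tfrac{25}{33}\right).$$

By Theorem 3.1, this problem has no admissible embedding. Their computation therefore shows a path that succeeds in the absence of admissibility.

**Example 6.2.** Reformulation can be necessary even for $n=1$. Let $B=1$ and $q=-3$, so that $M^L=\{3\}$. On $(0,3)$ we have

$$\psi'(x)=-(3-x)(2x-1)(x-1).$$

Thus $\psi$ has a strict local minimum at $1/2$. For fixed $x_0$ and large $p$, the quotient $\psi(x)/(p-(x-x_0)^2)$ has a local minimum nearby. That point solves (3.1) for some $\tau>0$, so (1.2) is not admissible.

For $q'=-1$ we have $\psi'(x)=-(1-x)(2x^2-x+1)$ on $(0,1)$, and $\psi'$ has the sign of $x-1$ on the whole line. Theorem 3.2(iii) applies, and $x\mapsto3x$ recovers the original solution.

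**Example 6.3.** If $K$ triangulates the dunce hat, then (5.1) has an admissible embedding, although $K$ is not collapsible. If $K$ is a triangulated Poincaré homology sphere with one open tetrahedron removed, then (5.1) has none, although its solution set has the homology of a point.
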